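\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\bp}{\mathbf p}
\newcommand{\one}{\mathbf 1}

\title{The subtraction-free complexity of totally positive
Bernstein--Vandermonde matrices and their inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that, for any nodes $0<x_0<\dots<x_n<1$, the inverse of the
Bernstein--Vandermonde matrix, with its checkerboard signs removed, can be
applied exactly to a vector by $O(n\log^4 n)$ additions and multiplications by
nonnegative constants precomputed from the nodes. The same holds for
Vandermonde and Cauchy matrices with positive nodes. In this model and for
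worst-case nodes, the lower triangular factor of the Bernstein--Vandermonde
inverse requires exactly $n(n+1)/2$ additions, and the matrix itself exactly
$n(n+1)$. When the numbers $x_i/(1-x_i)$ occupy $\nu$ intervals
$[2^j,2^{j+1})$, the worst-case cost of the matrix is $\nu n$ up to a
polylogarithmic factor.
\end{abstract}

\section{Introduction}

In Computer Aided Geometric Design a polynomial is normally stored by its
coefficients in the {\it Bernstein basis}. Given nodes $0<x_0<\dots<x_n<1$,
these coefficients are taken to the values at the nodes by the
{\it Bernstein--Vandermonde matrix}
$$
A=\Big(\binom nk x_i^k(1-x_i)^{n-k}\Big)_{0\le i,k\le n},
$$
so that Lagrange interpolation amounts to solving $Ay=b$. The matrix is totally
positive and very ill conditioned. Marco and Mart\'{\i}nez \cite{MM}
nevertheless solved the system accurately with $O(n^2)$ operations. Their first
stage computes from the nodes a factorization
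\begin{equation}\label{MMfac}
A^{-1}=G_1\cdots G_nD^{-1}F_n\cdots F_1
\end{equation}
into upper bidiagonal, diagonal and lower bidiagonal matrices. Their second
stage applies the factors to $b$.

The accuracy of the second stage comes from its signs. With
$J=\mathrm{diag}((-1)^i)$, the matrix of absolute values of $A^{-1}$ is
$|A^{-1}|=JA^{-1}J$, and (\ref{MMfac}) applies $|A^{-1}|$ using only additions
and multiplications by nonnegative constants. We call such a computation
{\it subtraction-free}. The same mechanism explains the accuracy of the
Bj\"orck--Pereyra algorithm \cite{BP,Hi} and of its analogues for Cauchy
\cite{BKO} and generalized Vandermonde matrices \cite{DK}; see the survey
\cite{Ma}. All these methods have a quadratic second stage. Nearly linear
algorithms are known which use the fast Fourier transform (see \cite{BM} for
interpolation and \cite{PD,WC} for other operations in Bernstein form) or
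multipole approximations \cite{DGR,Pan}, but they are not subtraction-free.

The purpose of this paper is to determine the cost of doing without
subtraction. The results are collected in Table 1, where $\nu$ is the number of
intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain some $x_i/(1-x_i)$.
The main one is that the quadratic cost of interpolation can be removed for all
nodes, with no approximation. We also prove that this cannot be done by
accelerating the two triangular factors of (\ref{MMfac}) separately, because
$F_n\cdots F_1$ is already optimal in the worst case. Thus, without
subtraction, solving the system can be much cheaper than computing the divided
differences, and much cheaper than multiplying by $A$. As far as we know, these
are the first exact subtraction-free algorithms of nearly linear size, and the
first quadratic lower bounds, for these matrices.

\begin{table}[h]
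\centering
\caption{Number of additions in a subtraction-free product with a vector.}
\smallskip
\begin{tabular}{|c|c|l|c|}
\hline
Matrix & Classical & This paper & Theorem\\ \hline
$|A^{-1}|$ & $n(n+1)$ & $O(n\log^4n)$ for all nodes & 3.4\\ \hline
$|F_n\cdots F_1|$ & $n(n+1)/2$ & exactly $n(n+1)/2$ for some nodes & 4.2\\ \hline
$A$ & $n(n+1)$ & exactly $n(n+1)$ for some nodes & 4.2\\ \hline
$A$, with $\nu$ given & $n(n+1)$ & at least $\nu n$ for some nodes & 4.2\\
 & & $O(\nu n\log^9n)$ for all nodes & 5.2\\ \hline
\end{tabular}
\end{table}

Let us stress that the counts refer to the second stage. The constants and the
pattern of operations depend on the nodes, and the first stage which produces
them may subtract. In the lower bounds this stage is unrestricted, but division
by quantities depending on $b$ is excluded (see \cite{FGK} for the power of
division).

Our starting point for the upper bounds is a device of Hrube\v s \cite{Hr}. He
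showed that if a polynomial $f$ of degree $d$ has a small arithmetic circuit,
then $(1+\sum x_i)^d+\varepsilon f$ has a small monotone circuit for some
$\varepsilon>0$. Here the matrix is prescribed and $\varepsilon$ is not at our
disposal. We therefore cut the matrix into blocks close to rank one and expand
each block exactly, in such a way that the terms of order between $p$ and $2p$
have magnitude $\eta^p$, while the fast algorithm which evaluates them
amplifies by only $C^p$. The division into near and far blocks is borrowed from
multipole methods \cite{DGR}. Section 5 also uses the butterfly scheme
\cite{CDY}, and piecewise approximations whose degree grows with the precision,
as in \cite{Mo}.

The classical lower bounds for monotone linear circuits \cite{JS} exploit the
zero pattern of a matrix, and $A$ has no zeros. We use the sizes of the entries
instead. The passage from sums to maxima is standard \cite{JeS}, and rapidly
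growing nodes were used by Shoup and Smolensky \cite{SS} for circuits of
restricted depth.

Section 2 contains the tools on linear circuits. The factorization of the
inverse is constructed in Section 3, the lower bounds are proved in Section 4,
and the algorithm for multiplying by $A$ is given in Section 5. Rounding errors
are discussed in Section 6.

\section{Basic results on linear circuits and positivity}

Logarithms are to base $2$, we assume $n\ge2$, and $C$ denotes an absolute
constant which may change from line to line. A polynomial $h$ is identified
with its vector of coefficients $[z^k]h$, and $\|h\|$ is the sum of their
absolute values.

A {\it circuit} is a finite acyclic directed graph with real weights on the
edges. Its sources hold the inputs. Every other vertex has one or two incoming
edges and holds the weighted sum of its predecessors; in the second case it is
an {\it addition}. Some vertices are designated as outputs. The weight of a
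path is the product of the weights of its edges, and the entry $(i,k)$ of the
computed matrix is the sum of the weights of the paths from input $k$ to output
$i$. The {\it size} is the number of vertices and the {\it depth} is the length
of a longest path. The circuit is {\it subtraction-free} if all weights are
nonnegative.

Scaling rows or columns costs no additions. Reversing the edges, and splitting
the vertices which receive more than two, gives a circuit for the transpose
with the same size up to a constant factor. For a square matrix without zero
rows or columns this does not increase the number of additions. Indeed, we may
assume that the outputs are distinct and are exactly the sinks, and then the
number of additions is $\#\text{edges}-\#\text{vertices}+\#\text{inputs}$ in
both directions.

For a vertex $g$, let $\lambda_g$ be the sum of the absolute values of the
weights of all paths from the inputs to $g$. The {\it gain} of the circuit is
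the largest $\lambda_g$ at an output. The gain of a composition is at most the
product of the gains.

Let $s$ and $y_1,y_2,\dots$ be linear forms in the inputs of a subtraction-free
circuit. We say that $y=(y_k)$ is {\it carried} by $s$ if $s$ and all the forms
$s+y_k$, $s-y_k$ are held by vertices. The following lemma is a quantitative
linear version of the device of \cite{Hr}.

\head{Lemma 2.1.} {\it A subtraction-free circuit can be extended as follows.
\begin{enumerate}
\item[(a)] Any $p$ inputs can be carried by their sum, with $O(p)$ new vertices
and depth $O(\log 2p)$.
\item[(b)] If $y$ is carried by $s$, and $T$ has a circuit with weights of any
sign, of size $S$, depth $d$ and gain at most $\lambda$, then $Ty$ can be
carried by $\lambda s$, with $O(S)$ new vertices and additional depth $d+1$.
\item[(c)] If vectors $y,y'$ of length $p$ are carried by $s,s'$, then $y+y'$
can be carried by $s+s'$, with $O(p)$ new vertices and additional depth $1$.
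\end{enumerate}}

\head{Proof.} For (a), form the partial sums in a binary tree, and then the
complementary sums from the root downwards. This gives all the forms $s-b_k$.
For (b), a vertex $g=\sum w_hh$ of the circuit for $T$ is replaced by the two
vertices
$$
\lambda_gs\pm g=\sum|w_h|\,\big(\lambda_hs\pm\mathrm{sign}(w_h)h\big),
$$
and $(\lambda-\lambda_g)s$ is added at the outputs. Part (c) is immediate.
$\Box$

\medskip
In particular, if $y$ is carried by $\lambda s$ with $0<\lambda\le1$, then the
forms $s+y_k$ are obtained without subtraction. The circuits in the next lemma
are known (see \cite{BM}, and \cite{TG} for (c)). What we need is a bound for
their gains.

\head{Lemma 2.2.} {\it The following linear maps have circuits of size
$O(p\log^22p)$ and depth $O(\log^22p)$ with the stated gains.
\begin{enumerate}
\item[(a)] $f\mapsto hf$, where $h$ is fixed and $f,h$ have degree at most $p$:
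gain $(2p)^C\|h\|$. Here the size is $O(p\log2p)$ and the depth $O(\log2p)$.
\item[(b)] $b\mapsto(\sum_{i=1}^pu_i^ab_i)_{0\le a<p}$ and its transpose, for
fixed $|u_i|\le2$: gain $C^p$.
\item[(c)] $f\mapsto\sum_{a<p}f_aZ^av$, where $Z$ is a fixed matrix of order
$p$ vanishing outside its first subdiagonal, $v$ is fixed, and the entries of
$Z$ and $v$ lie in $[0,1]$: gain $(2p)^C$.
\item[(d)] $f(z)\mapsto f(z_0+\beta z)$, where $\deg f<p$ and
$|z_0|+|\beta|\le1$: gain $\exp(C\log^22p)$.
\end{enumerate}}

\head{Proof.} We may take $p$ to be a power of two.

(a) Use the fast Fourier transform in real arithmetic. All weights have modulus
at most $1$, except for one on each path, which is the real or imaginary part
of a Fourier coefficient of $h$ and is bounded by $\|h\|$. A circuit of depth
$d$ has at most $2^d$ paths from the inputs to a given output.

(b) We need the first $p$ Taylor coefficients of $\sum b_i/(1-u_iz)$. Add the
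fractions in a binary tree. A denominator with $q$ factors has norm at most
$3^q$, so by (a) the corresponding level has gain $C^q$. The product over
$q=1,2,4,\dots,p$ is at most $C^{2p}$. Finally multiply the numerator by
$\prod(1-u_iz)^{-1}\bmod z^p$, whose norm is at most $8^p$. The circuit has
bounded out-degree, so transposition preserves the order of its depth, and it
multiplies the gain by at most $p$.

(c) Let $p=2q$ and $\zeta_j=Z_{j,j-1}$, so that
$(Z^av)_j=\zeta_j\cdots\zeta_{j-a+1}v_{j-a}$ for $a<j$. The terms with $j$ and
$j-a$ in the same half of $\{1,\dots,p\}$ form two problems of order $q$. The
remaining contribution to the entry $q+j$ is
$$
\zeta_{q+j}\cdots\zeta_{q+1}\sum_{l=0}^{q-1}f_{j+l}\,
\big(\zeta_q\cdots\zeta_{q-l+1}v_{q-l}\big).
$$
These sums are coefficients of one product as in (a). The gains of the levels
of the recursion add up.

(d) Write $f=f_0+z^qf_1$ with $p=2q$, substitute recursively, and multiply the
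second result by $(z_0+\beta z)^q$, which has norm at most $1$. Each of the
$\log p$ levels has gain $(2p)^C$. $\Box$

\head{Corollary 2.3.} {\it Let $b_1,\dots,b_m$ be inputs with sum $s$, and let
$|u_i|\le2$, $|\gamma_i|\le1$. The vector $(\sum_i\gamma_iu_i^ab_i)_{0\le a<2p}$
can be carried by $C^ps$ with $O((m+p)\log^22p)$ vertices and depth
$O(\log m+\log^22p)$.}

\head{Proof.} Split the inputs into groups of at most $2p$ and carry each group
by its own sum. Apply Lemmas 2.1(b) and 2.2(b) to each group, and add the
results in a binary tree by Lemma 2.1(c). $\Box$

\medskip
It will be essential that the factor $C^p$ does not depend on $m$.

\section{Subtraction-free factorization of the inverse}

Put $t_i=x_i/(1-x_i)$, so that $0<t_0<\dots<t_n$ are arbitrary positive nodes,
and let $V=(t_i^k)$. Then
\begin{equation}\label{AV}
A=\mathrm{diag}\big((1-x_i)^n\big)\;V\;\mathrm{diag}\Big(\binom nk\Big).
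\end{equation}
Define positive numbers $e_k$ and $K_{k,i}$ by
$$
P(z)=\prod_{j=0}^n(1+t_jz)=\sum_{k=0}^{n+1}e_kz^k,\qquad
\frac{P(z)}{1+t_iz}=\sum_{k=0}^nK_{k,i}z^k .
$$
Lagrange's formula gives
\begin{equation}\label{lagr}
(V^{-1})_{k,i}=(-1)^{k+i}\frac{K_{n-k,i}}{\prod_{j\ne i}|t_i-t_j|},
\end{equation}
and so it is enough to find a circuit for $K=(K_{k,i})$. With $K_{-1,i}=0$ we
have
\begin{equation}\label{rec}
K_{k,i}+t_iK_{k-1,i}=e_k .
\end{equation}
Let $r_k=e_{k-1}/e_k$ for $1\le k\le n+1$, and set $r_0=0$, $r_{n+2}=\infty$.
By Newton's inequalities the coefficients of a product of factors $1+t_jz$ are
log-concave. Hence $r_k$ is nondecreasing.

In what follows $\cK$ is an interval of row indices, $\cI$ is a set of column
indices, and $s=\sum_{i\in\cI}b_i$. We call the block $K[\cK|\cI]$ {\it cheap}
if it has a subtraction-free circuit of size $O(M\log^3M)$ and depth
$O(\log^2M)$, where $M=|\cK|+|\cI|$ and the implied constants are absolute.

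\head{Proposition 3.1.} {\it There is an absolute constant $\theta\in(0,1)$
such that $K[\cK|\cI]$ is cheap if $t_ir_k\le\theta$ throughout
$\cK\times\cI$, or if $t_ir_{k+2}\ge1/\theta$ throughout $\cK\times\cI$.}

\head{Proof.} Replacing every $t_i$ by $1/t_i$ replaces $K_{n-k,i}$ by
$t_iK_{k,i}/e_{n+1}$ and $r_{n-k}$ by $1/r_{k+2}$. It therefore suffices to
treat the first case.

Let $\cK=\{k_0+1,\dots,k_0+m\}$, $\tau=\max_{i\in\cI}t_i$ and $u_i=t_i/\tau$.
Let $Z$ be the subdiagonal matrix of order $m$ with
$Z_{j,j-1}=\tau r_{k_0+j}/\theta\in[0,1]$, and put
$$
\kappa_i=\Big(\frac{K_{k_0+j,i}}{e_{k_0+j}}\Big)_{1\le j\le m},\qquad
\gamma_i=\frac{t_iK_{k_0,i}}{\theta e_{k_0+1}} .
$$
Since $K_{k,i}\le e_k$, we have $0\le\gamma_i\le1$. Equation (\ref{rec}) reads
$(I+\theta u_iZ)\kappa_i=\one-\theta\gamma_i\delta$, where $\one$ is the vector
of ones and $\delta$ is the first unit vector. As $Z^m=0$, we obtain
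$\sum_ib_i\kappa_i=s\one+y$, where
$$
y=\sum_{a=1}^m(-\theta)^a\Big[\Big(\sum_iu_i^ab_i\Big)Z^a\one
+\Big(\sum_i\gamma_iu_i^{a-1}b_i\Big)Z^{a-1}\delta\Big].
$$

Consider the terms with $p\le a<2p$, where $p\le m$ is a power of two. By
Corollary 2.3 the sums over $i$ can be carried by $C^ps$. Multiplication by
$(-\theta)^a$ has gain at most $\theta^p$. It remains to apply two maps of the
form $f\mapsto\sum_{a<2p}f_aZ^av$. Any $2p$ consecutive entries of the result
involve only $4p$ consecutive rows and columns of $Z$. Hence
$\lceil m/(2p)\rceil$ parallel applications of Lemma 2.2(c) suffice, and their
gain is at most $C^p$.

These terms of $y$ are thus carried by $(C_1\theta)^ps$, with $C_1\ge1$
absolute, at the cost of $O(M\log^2M)$ vertices. Take $\theta=1/(2C_1)$ and add
over $p$. Then $y$ is carried by $\lambda s$ with $\lambda=\sum_p2^{-p}\le1$.
We obtain the forms $s+y_j$ and multiply them by $e_{k_0+j}$. $\Box$

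\medskip
The remaining blocks are treated by a Newton expansion, which terminates
because it is taken at the nodes themselves.

\head{Lemma 3.2.} {\it Let $\tau_1,\dots,\tau_m\in[0,2]$ lie in an interval of
length $\eta>0$. Put $\Omega_q=\prod_{l\le q}(1+\tau_lz)$ and $s=\sum b_i$.
Then
\begin{equation}\label{newton}
\sum_{i=1}^m\frac{b_i}{1+\tau_iz}=\frac s{\Omega_1}
+\sum_p\frac{\Phi_p}{\Omega_{p'}},\qquad p'=\min(2p,m),
\end{equation}
where $p=1,2,4,\dots$ runs over the powers of two less than $m$. Each $\Phi_p$
is a polynomial of degree less than $p'$ which can be carried by $(C\eta)^ps$
with $O(m\log^2m)$ vertices and depth $O(\log^2m)$.}

\head{Proof.} Put
$$
\pi_q(t)=\prod_{l\le q}(\tau_l-t),\qquad
\rho_q(t)=\frac{\pi_q(t)z^q}{(1+tz)\Omega_q}.
$$
Then $\rho_0(t)=1/(1+tz)$, $\rho_m(\tau_i)=0$ and
$\rho_q(t)-\rho_{q+1}(t)=\pi_q(t)z^q/\Omega_{q+1}$. Hence (\ref{newton}) holds
with $\Phi_p=\Omega_{p'}\sum_ib_i(\rho_p(\tau_i)-\rho_{p'}(\tau_i))$, and this
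is a polynomial of degree less than $p'$. The power series $\rho_{p'}$ is
divisible by $z^{p'}$, so
$$
\Phi_p=z^p\,\frac{\Omega_{p'}}{\Omega_p}
\sum_i\frac{\pi_p(\tau_i)b_i}{1+\tau_iz}\ \bmod z^{p'} .
$$
Here $|\pi_p(\tau_i)|\le\eta^p$ and $\|\Omega_{p'}/\Omega_p\|\le3^p$. Apply
Corollary 2.3 with $u_i=-\tau_i$, and then Lemma 2.2(a). $\Box$

\head{Proposition 3.3.} {\it There is an absolute constant $\eta\in(0,1)$ such
that $K[\cK|\cI]$ is cheap whenever, for some $c>0$,
$$
c\le t_i\le(1+\eta)c\quad(i\in\cI),\qquad
\theta/2\le cr_k\le cr_{k+1}\le1/\theta\quad(k\in\cK).
$$}

\head{Proof.} Dividing all nodes by $c$ scales the rows of $K$ and replaces
$r_k$ by $cr_k$, so let $c=1$. Put $\Lambda=2/\theta$. Apply Lemma 3.2 to the
nodes $\tau_1,\dots,\tau_m$ with indices in $\cI$, and multiply (\ref{newton})
by $P$. With $g_k=[z^k](P/\Omega_1)$ and the polynomials $h_p=P/\Omega_{p'}$,
this gives
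\begin{equation}\label{near}
\sum_{i\in\cI}K_{k,i}b_i=g_k\Big(s+\sum_p\frac{[z^k](h_p\Phi_p)}{g_k}\Big).
\end{equation}
We have $e_k=g_k+\tau_1g_{k-1}$, and log-concavity of $(g_k)$ gives
$g_{k-1}e_{k+1}\le g_ke_k$, that is, $g_{k-1}/g_k\le r_{k+1}$. Therefore
\begin{equation}\label{ge}
e_k\le(1+2\Lambda)g_k\qquad(k\in\cK).
\end{equation}

Fix $p$ and cut $\cK$ into $\lceil|\cK|/p\rceil$ intervals $\cK'$ of at most
$p$ indices. On each of them the numbers $e_k$ differ by a factor of at most
$\Lambda^p$. The outputs in $\cK'$ involve only the coefficients $[z^{k-a}]h_p$
with $k\in\cK'$ and $0\le a<p'$, which form a window of length at most $3p$.
Now $h_p$ has nonnegative coefficients, the coefficients of $\Omega_{p'}$ are
at least $1$, and $h_p\Omega_{p'}=P$. Consequently
$$
0\le[z^{k-a}]h_p\le e_k .
$$
Multiply $\Phi_p$ by each window using Lemma 2.2(a). By (\ref{ge}), the map
$\Phi_p\mapsto([z^k](h_p\Phi_p)/g_k)_{k\in\cK}$ then has gain at most
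$(2p)^C\Lambda^p(1+2\Lambda)$, and its size is $O(M\log M)$.

So the term $p$ of the sum in (\ref{near}) is carried by $(C_2\eta)^ps$, where
$C_2\ge1$ depends only on $\theta$. The choice $\eta=1/(2C_2)$ finishes the
proof as in Proposition 3.1. $\Box$

\medskip
We can now prove the main result.

\head{Theorem 3.4.} {\it For all nodes $0<x_0<\dots<x_n<1$, the matrix
$|A^{-1}|$ has a subtraction-free circuit of size $O(n\log^4n)$ and depth
$O(\log^2n)$. The same is true of $|V^{-1}|$ for all nodes
$0<t_0<\dots<t_n$.}

\head{Proof.} By (\ref{AV}) and (\ref{lagr}) it suffices to treat $K$. Divide
the nodes into clusters: if $c$ is the smallest node not yet assigned, the next
cluster consists of the nodes in $[c,(1+\eta)c]$. For $t_i$ in this cluster,
say that the position $(k,i)$ is
\begin{itemize}
\item of type I if $2cr_k\le\theta$;
\item of type II if $2cr_k>\theta$ and $cr_{k+2}\ge1/\theta$;
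\item of type III otherwise.
\end{itemize}

For a fixed cluster the rows of type III form an interval, and the resulting
block is cheap by Proposition 3.3. A row $k$ of such a block satisfies
$\theta/2<cr_k<1/\theta$. Successive values of $c$ have ratio greater than
$1+\eta$, so each row lies in $O(1)$ of these blocks. Their circuits have total
size $O(n\log^3n)$.

The positions of type I form a staircase, that is, a set closed under
decreasing $k$ and $i$. Remove from it the rectangle formed by the rows up to
the middle one and the columns that the staircase contains in the middle row.
Two staircases remain, with disjoint sets of rows and of columns, each with at
most half of the rows. Repeating this, we partition the staircase into
rectangles whose numbers of rows and columns add up to $O(n\log n)$. The
positions of type II are closed under increasing $k$ and $i$, and are
partitioned in the same way. Since $c\le t_i\le2c$, all these rectangles are
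cheap by Proposition 3.1. Their circuits have total size $O(n\log^4n)$.

Finally, add the contributions to each row in a binary tree. $\Box$

\medskip
Arranging the circuit in layers gives an exact counterpart of (\ref{MMfac}),
$$
A^{-1}=J\,S_d\cdots S_1\,J,\qquad d=O(\log^2n),
$$
where each $S_j$ is a nonnegative rectangular matrix with $O(n\log^4n)$ rows
and at most two nonzero entries per row. Transposition gives a circuit of size
$O(n\log^4n)$ for the dual system $A^Ty=b$.

The construction is effective. Given the roots of unity, it takes $O(n^2)$
exact arithmetic operations and comparisons. Indeed, this suffices for the
diagonal scalings and for all $e_k$, $K_{k,i}$, $h_p$ and $\pi_p(\tau_i)$, by
successive multiplication or division by linear factors. The other weights come
from fast polynomial arithmetic within the blocks.

The method also covers the systems of \cite{BKO}, including those with the
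Hilbert matrix.

\head{Proposition 3.5.} {\it Let $0<a_0<\dots<a_n$ and
$0<\tau_0<\dots<\tau_n$. The Cauchy matrix $(1/(a_k+\tau_i))$ and the matrix of
absolute values of its inverse have subtraction-free circuits of size
$O(n\log^4n)$.}

\head{Proof.} The inverse is the transpose up to diagonal scalings, so we treat
the matrix itself. Let $\eta$ be a small absolute constant. Consider a block
with $M$ rows and columns in total, whose $\tau_i$ lie in an interval of length
at most $\eta\min(a_k+\tau_i)$. After a shift and a scaling, $\tau_i\in[0,\eta]$
and $a_k\ge1$, and the entries are $z_k/(1+\tau_iz_k)$ with $z_k=1/a_k$.
Multiply (\ref{newton}) by $\Omega_1$ and evaluate it at the $z_k$, in groups of
$2p$ points, by Lemma 2.2(b). As $0<\Omega_1(z_k)/\Omega_{p'}(z_k)\le1$, the
term $p$ is carried by $(C\eta)^ps$. Hence the block has a subtraction-free
circuit of size $O(M\log^3M)$. By transposition the same holds with the roles
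of $a$ and $\tau$ exchanged.

Now cluster the $\tau_i$ as in Theorem 3.4. The positions with $2c\le\eta a_k$
and those with $a_k\le\eta c$ form two staircases, up to reversal of the
indices, and every rectangle in them is a block of one of the two kinds. The
other positions form one block of the first kind for each cluster, and each row
meets $O(1)$ of these. We conclude as before. $\Box$

\section{Lower bounds for evaluation and divided differences}

In this section $Q=(n+1)^2$, $w_0=1$, and $w_i=2^{(4Q^2)^i}$ for $i\ge1$.

\head{Proposition 4.1.} {\it Let $B=(B_{i,k})$ have rows $1\le i\le m$, where
$m\le n+1$, and columns $0\le k\le n$. Suppose that row $i$ has $n_i\ge1$
nonzero entries, each satisfying $w_i^k/2\le B_{i,k}\le w_i^k$. Then every
subtraction-free circuit for $B$ has at least $\sum_i(n_i-1)$ additions.}

\head{Proof.} The bound is less than $Q$, so we may assume that there are fewer
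than $Q$ additions. Delete the edges of weight zero and the vertices that
cannot be reached from an input. At most $2^{Q-1}$ paths lead from the inputs
to any vertex. Put $H=2^Q$, and let $W_{j,k}$ be the largest weight of a path
from input $k$ to the output $y_j$, or $0$ if there is none. Then
\begin{equation}\label{heavy}
w_j^k/H\le W_{j,k}\le w_j^k\ \text{ if }B_{j,k}\ne0,\qquad
W_{j,k}=0\ \text{ otherwise.}
\end{equation}
We show that if (\ref{heavy}) holds for $j\le i$, then at least $n_i-1$
additions can be removed so that it still holds for $j<i$. Applying this for
$i=m,\dots,1$ proves the proposition.

Let $\mu(g)$ be the largest weight of a path from any input to $g$, with
$\mu=1$ at the inputs. Define the {\it loss} of an edge $g\to g'$ of weight
$\alpha$ as $\mu(g')/(\alpha\mu(g))\ge1$. Every vertex other than an input has
an incoming edge of loss $1$. Thus the edges of larger loss enter distinct
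additions. Along a path of weight $W$ from an input to $g$, the product of the
losses is $\mu(g)/W$.

Put $G=Hw_{i-1}^n$, and call an edge {\it lossy} if its loss exceeds $G$. For
$j<i$ and $B_{j,k}\neq0$ we have $\mu(y_j)/W_{j,k}\le G$, so a heaviest path
from input $k$ to $y_j$ has no lossy edge. Deleting all lossy edges therefore
preserves (\ref{heavy}) for $j<i$, and removes one addition for each edge. It
remains to find $n_i-1$ lossy edges.

For a vertex $g$ from which $y_i$ can be reached, let $\beta(g)$ be the largest
weight of a path from $g$ to $y_i$, and put $\varphi(g)=\mu(g)\beta(g)$. Let
$B_{i,k}\ne0$ and follow a heaviest path from input $k$ to $y_i$. Along it,
$\varphi$ starts at $W_{i,k}$, is multiplied by the loss of each edge, and ends
at $\mu(y_i)$. Fewer than $Q$ edges have loss greater than $1$. So, until a
lossy edge is traversed, $\varphi$ stays in the interval
$$
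X_k=[\,w_i^k/H,\ w_i^kG^Q\,].
$$
These intervals are pairwise disjoint, because
$$
\log(HG^Q)=Q+Q^2+nQ\log w_{i-1}<\log w_i .
$$
If $k$ is not the last nonzero position of row $i$, then
$\mu(y_i)\ge w_i^{k+1}/H$ lies above $X_k$. The path must then contain a lossy
edge, and the first one starts at a vertex with $\varphi\in X_k$. Since
$\varphi$ does not depend on $k$, these $n_i-1$ edges are distinct. $\Box$

\head{Theorem 4.2.} {\it
\begin{enumerate}
\item[(a)] For every $1\le\nu\le n+1$ there are nodes in $(0,1)$, with the
$t_i$ occupying exactly $\nu$ intervals $[2^j,2^{j+1})$, for which every
subtraction-free circuit for $A$ has at least $\nu n$ additions. In particular,
for some nodes the minimum number of additions is $n(n+1)$.
\item[(b)] There are nodes in $(0,1)$ for which the minimum number of additions
in a subtraction-free circuit for $|F_n\cdots F_1|$ is $n(n+1)/2$.
\end{enumerate}}

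\head{Proof.} (a) Let $w_1,\dots,w_\nu$ be among the $t_i$, and put the others
in $(w_1,2w_1)$. By (\ref{AV}), a circuit for $A$ gives one for
$(w_i^k)_{1\le i\le\nu,\,0\le k\le n}$ with no more additions, and Proposition
4.1 applies. Computing the rows separately takes $n(n+1)$ additions.

(b) Newton's interpolation formula writes $V^{-1}$ as an upper triangular
matrix times the lower triangular matrix of divided differences
$$
\Delta_{k,i}=\prod_{j\le k,\ j\ne i}(t_i-t_j)^{-1}\qquad(i\le k).
$$
Such a factorization is unique up to a diagonal factor. By (\ref{MMfac}) and
(\ref{AV}), the matrices $|F_n\cdots F_1|$ and $|\Delta|$ therefore differ only
by diagonal scalings. Take $t_i=2-1/w_{i+1}$. For $k\ge i$,
$$
|\Delta_{k,i}|=c_i\,w_{i+1}^k\prod_{i<j\le k}
\Big(1-\frac{w_{i+1}}{w_{j+1}}\Big)^{-1},
$$
with $c_i>0$ independent of $k$. The product lies in $[1,2]$, since
$\sum_{j>i}w_{i+1}/w_{j+1}\le1/2$. Thus Proposition 4.1 applies to $|\Delta|^T$
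after scaling its rows, and gives $n(n+1)/2$ additions. By transposition the
same bound holds for $|\Delta|$. It is attained by the bidiagonal product
$|F_n|\cdots|F_1|$. $\Box$

\medskip
Hence every subtraction-free solver that forms the divided differences on the
way, as those of \cite{BP,MM} do up to scaling, is quadratic in the worst case.

\section{The algorithm for evaluation}

We now show that the bound $\nu n$ is sharp up to a polylogarithmic factor. The
algorithm composes many polynomial operations, so their gains must be closer to
$1$ than in Lemma 2.2.

\head{Lemma 5.1.} {\it Let $R\ge4$ and $1\le q\le4^R$, and let $\omega$ be
monic of degree $q$ with zeros in $[0,1/R]$. On polynomials $f$ of degree less
than $2q$, each of the following maps has a circuit of size $O(qR^2)$ and gain
at most $e^{Cq/R}$:
\begin{enumerate}
\item[(a)] multiplication by a fixed $h$ with $\deg h\le q$ and $\|h\|\le1$;
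\item[(b)] $f(z)\mapsto f(z_0+\beta z)$, where $0\le z_0\le1/R$ and
$0<\beta\le1-z_0$;
\item[(c)] taking the quotient, or the remainder, on division by $\omega$.
\end{enumerate}
Moreover, $\|f\bmod\omega\|\le e^{Cq/R}\|f\|$ for $f$ of any degree.}

\head{Proof.} If $q\ge R^2$, then $\log^22q=O(\sqrt q)=O(q/R)$, and (a), (b)
follow from Lemma 2.2. If $q<R^2$, multiply by the matrix of the map directly,
so that the gain is its largest absolute row sum. This is at most $1$ in (a).
In (b), row $a$ has sum
$$
\beta^a\sum_j\binom jaz_0^{j-a}\le\frac{\beta^a}{(1-z_0)^{a+1}}
\le\frac1{1-1/R}.
$$

For (c), let $\sigma_a$ be the complete symmetric functions of the zeros of
$\omega$, so that $\sum_a\sigma_a\le(1-1/R)^{-q}$. The quotient $U$ has
coefficients $U_j=\sum_a\sigma_af_{j+q+a}$, and is obtained from (a). The
remainder is the part of degree less than $q$ of $f-(\omega-z^q)U$, and
$\|\omega-z^q\|\le e^{q/R}-1$. Its gain is therefore at most
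$1+(e^{q/R}-1)e^{Cq/R}\le e^{(C+1)q/R}$. The same two formulas prove the last
assertion. $\Box$

\head{Theorem 5.2.} {\it If the numbers $t_i=x_i/(1-x_i)$ occupy $\nu$
intervals $[2^j,2^{j+1})$, then $A$ has a subtraction-free circuit of size
$O(\nu n\log^9n)$.}

\head{Proof.} Treating the intervals separately and scaling, it suffices to
find a circuit of size $O(n\log^9n)$ for $V=(t_i^k)$, where there are at most
$n+1$ nodes and all lie in $[1,2)$. Let $R$ be a power of two with
$C_3\log n\le R\le2C_3\log n$. The constant $C_3\ge4$ is chosen at the end, and
the constants in the gains do not depend on it. Increase the number of columns
to the least power $N=R^L\ge n+1$. Then $N\le Rn\le4^R$ and
$L\le2\log n\le2R/C_3$.

\step{Step 1. A family of approximations.}
For $0\le\ell\le L$, divide the column indices into consecutive blocks of length
$R^\ell$, the blocks of level $\ell$. Put $f_B(t)=\sum_{k\in B}b_kt^{k-\min B}$.
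A block $B$ of level $\ell\ge1$ has $R$ children $B'$, and
$$
f_B=\sum_{B'}t^{d(B')}f_{B'},\qquad d(B')=\min B'-\min B<R^\ell .
$$
A {\it schedule} is a sequence $\bp=(p_0,\dots,p_L)$ of powers of two with
$p_0=1$ and $p_{\ell-1}/2\le p_\ell\le Rp_{\ell-1}$, all $p_\ell\ge1$. Its
{\it cells} of level $\ell$ are the half-open intervals of length
$p_\ell R^{-\ell-2}$ which partition $[1,2)$. Such a cell contains $p_\ell$
points of the grid $R^{-\ell-2}\mathbb Z$, and for $\ell\ge1$ it lies in one
cell of level $\ell-1$.

We define piecewise polynomials $f_B^\bp$ and piecewise constants $s_B^\bp$. For
$B=\{k\}$ both equal $b_k$. For $B$ of level $\ell\ge1$, consider a cell of
that level with left end $c$. On it, $f_B^\bp$ is the polynomial of degree less
than $p_\ell$ interpolating $\sum t^{d(B')}f_{B'}^\bp$ at the grid points of the
cell, and
$$
s_B^\bp=\sum_{B'}c^{d(B')}s_{B'}^\bp .
$$
For the block of level $L$, the values of these two functions at the nodes
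define $V_\bp b$ and $M_\bp b$ respectively. If $p_\ell=R^\ell$ for all $\ell$,
every interpolation is exact and $V_\bp=V$. For $\one=(1,\dots,1)$ we have
$V_\one=M_\one$.

\step{Step 2. The cost of one level.}
On a cell $I$ with left end $c$, store polynomials in the variable
$z=(t-c)/(R|I|)\in[0,1/R)$. Passing to a subinterval of relative length $\beta$
is a substitution $z\mapsto z_0+\beta z$ with $0\le z_0\le(1-\beta)/R$.

Let $I$ have level $\ell$, put $q=p_\ell$, and let $\omega$ be the monic
polynomial in $z$ vanishing at its $q$ grid points. For $d<R^\ell$,
$$
\|(t/c)^d\|\le\exp(R^{\ell+1}|I|)=e^{q/R}.
$$
To find $f_B^\bp$ on $I$, take each $f_{B'}^\bp$, change the variable, reduce
modulo $\omega$, multiply by the fixed polynomial $(t/c)^{d(B')}\bmod\omega$,
and reduce again. Then add the results with weights $c^{d(B')}$. By Lemmas 2.1
and 5.1, if the polynomials of the children are carried by $\lambda s_{B'}^\bp$,
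the result is carried by $\lambda e^{Cq/R}s_B^\bp$. There are $N/R^{\ell-1}$
children and $R^{\ell+2}/q$ cells, so a level takes $O(NR^5)$ vertices.

\step{Step 3. The differences between approximations.}
Pass from the schedule $(R^\ell)$ to $\one$ by repeatedly halving the last of
the largest entries. When $p_\ell=2p$ is about to be halved, the sequence is
$$
p_j=\min(2p,R^j)\quad(j\le\ell),\qquad p_j=p\quad(j>\ell),
$$
which is a schedule. There are at most $L$ halvings for each $p$, and $O(R^2)$
in all. Let $\bp'$ be the successor of $\bp$ and put $E_\bp=V_\bp-V_{\bp'}$. We
claim that, with $O(NR^6)$ vertices, every $(E_\bp b)_i$ can be carried by
\begin{equation}\label{eps}
\varepsilon_\bp(M_\bp b)_i,\qquad\varepsilon_\bp=(C_4/R)^p,
\end{equation}
where $C_4\ge1$ is absolute.

The two approximations agree below level $\ell$. Compute the polynomials
$f_B^\bp$ of level $\ell$ by Step 2. Let $I'$ be one half of a cell $I$ of this
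level, and let $\omega'$ be the monic polynomial, in the variable of $I$,
vanishing at the $p$ grid points of $I'$. These points are among those of $I$.
Hence on $I'$,
$$
f_B^{\bp'}=f_B^\bp\bmod\omega',\qquad f_B^\bp-f_B^{\bp'}=\omega'U,
$$
and the quotient $U$ is given by Lemma 5.1(c).

Suppose that $\ell<L$. Above level $\ell$ both schedules perform the same linear
operations, so we apply Step 2 directly to the differences $\omega'U$. The first
change of variable has $\beta=1/(2R)$. We perform it on $U$ alone, and then
multiply by the fixed polynomial $\omega'(z_0+\beta z)$. Each of its $p$ linear
factors has norm at most $2/R$, so this multiplication has gain at most
$(2/R)^pe^{Cp/R}$. At the top level, evaluate the resulting polynomials at the
nodes of their cells, in groups of $p$, by Lemma 2.2(b). This has gain $C^p$
and takes $O(NR^4)$ vertices. If $\ell=L$, evaluate $U$ in this way and multiply
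by the values of $\omega'$, whose moduli are at most $R^{-p}$.

In both cases the other operations contribute a factor $\exp(O(Lp/R))\le C^p$,
since $L\le R$ and all $p_j\le2p$. This proves (\ref{eps}). In particular,
$\varepsilon_\bp M_\bp+E_\bp$ has a subtraction-free circuit of size $O(NR^6)$.

\step{Step 4. The exact decomposition.}
The matrices $M_\one$ and $M_\bp$ have subtraction-free circuits of size
$O(NR^4)$ by their definition. So does $M_\one-M_\bp$. Indeed, if $c\ge\tilde c$
are the left ends of a cell of $\one$ and of the cell of $\bp$ of the same level
containing it, then
$$
s_B^\one-s_B^\bp=\sum_{B'}\Big[c^{d(B')}\big(s_{B'}^\one-s_{B'}^\bp\big)
+\big(c^{d(B')}-\tilde c^{\,d(B')}\big)s_{B'}^\bp\Big],
$$
a recursion with nonnegative weights. Take $C_3=4C_4$. Summing over all
halvings,
$$
\sum_\bp\varepsilon_\bp\le L\sum_{p\ge1}(C_4/R)^p\le2C_4L/R\le1 .
$$
Since $V=M_\one+\sum_\bp E_\bp$, we have
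$$
V=\Big(1-\sum_\bp\varepsilon_\bp\Big)M_\one
+\sum_\bp\varepsilon_\bp(M_\one-M_\bp)
+\sum_\bp(\varepsilon_\bp M_\bp+E_\bp).
$$
Every term has a subtraction-free circuit, and the total size is
$O(NR^8)=O(n\log^9n)$. $\Box$

\medskip
For the equally spaced nodes $x_i=(i+1)/(n+2)$ considered in \cite{MM}, we have
$1/(n+1)\le t_i\le n+1$ and so $\nu=O(\log n)$. In this case both $A$ and
$|A^{-1}|$ have subtraction-free circuits of nearly linear size.

\section{Rounding errors and final remarks}

The circuit of Theorem 3.4 has the same kind of componentwise error bound as
the Bj\"orck--Pereyra algorithm \cite{Hi}, with a factor of order $\log^2n$ in
place of $n$ once the weights are given.

\head{Corollary 6.1.} {\it Let the weights of the circuit of Theorem 3.4 be
given with relative errors at most $u$. Apply it to $Jb$ in floating point
arithmetic with unit roundoff $u$, without overflow or underflow, and multiply
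the result by $J$. The computed solution $\widehat y$ of $Ay=b$ satisfies
$$
|\widehat y-y|\le\big((1+u)^{3d}-1\big)\,|A^{-1}|\,|b|,\qquad d=O(\log^2n).
$$}

\head{Proof.} Each edge of a path contributes at most three factors $1+\delta$
with $|\delta|\le u$: one for the weight, one for the product and one for the
sum. The path weights are nonnegative and add up to the entries of $|A^{-1}|$.
$\Box$

\medskip
If $b$ alternates in sign, then $|A^{-1}||b|=|y|$, and every component is
obtained to high relative accuracy. For general $b$, the matrices $|A^{-1}|$ and
$A^{-1}$ have the same $2$-norm. The relative error is therefore at most
$(1+u)^{3d}-1$ times $\|A^{-1}\|_2\|b\|_2/\|y\|_2$, and the last quantity is
bounded by the Chan--Foulser number \cite{CF} used in the experiments of
\cite{MM}.

We have not analysed the computation of the weights in working precision. The
constants in the upper bounds are large, and we do not claim an advantage over
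(\ref{MMfac}) at the degrees met in geometric design.

Finally, the nodes of Theorem 4.2 have doubly exponential ratios or gaps. The
lower bounds therefore constrain every scheme whose graph is the same for all
nodes, as the classical ones are, but they do not determine the cost for each
individual set of nodes. We do not know the subtraction-free cost of $V$ for
$t_i=2^i$, nor whether the quadratic bounds survive when division by quantities
depending on $b$ is allowed.

\end{document}
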